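# How many Fourier coefficients are needed for piecewise polynomial functions with unknown edges?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of real functions with compact support in $[-\pi,\pi)^d$ from exact Fourier coefficients on a predetermined subset of $\mathbb Z^d$. The dimension and all degrees are fixed. We show that sums of $N$ polynomials on unknown simplices require, up to constant factors, no more coefficients than $\mathcal O(N)$ point masses and no fewer than $N$ point masses. In particular, $\mathcal O(N\log N)$ fixed coefficients determine every polygon with $N$ vertices, where the best published bound was $\mathcal O(N^3\log N)$. Further, $\mathcal O(N\log^2N)$ coefficients determine every planar piecewise polynomial function bounded by $N$ rational arcs, and $\mathcal O(N\log^dN)$ coefficients determine every sum of $N$ polynomials on ellipsoids. No separation or genericity of the pieces is assumed. These sampling sets are not explicit. For simplices in a fixed smaller cube, we show that $\mathcal O(N\log N)$ random frequencies of size $\mathcal O(N^2)$ suffice in every dimension. All results concern uniqueness only.

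**Key words.** sparse Fourier sampling, free-knot splines, polygons, hyperbolic cross, o-minimal structures, stationary phase

**AMS Subject classifications.** 42B05, 41A15, 41A63, 03C64, 94A20

## 1 Introduction

Images in tomography and magnetic resonance imaging are often modelled by polynomial pieces with unknown edges, and the data are values of the Fourier transform on a Cartesian grid. A model with $N$ pieces has $\mathcal O(N)$ parameters. One would like to fix about as many grid points, before any measurement is taken, such that every function in the model is determined by its samples.

Plonka and Wischerhoff [11] solved this problem in one variable. Using Prony's method, they recovered a spline of order $m$ with $N$ terms and free knots from $N+m$ equispaced samples. In two variables they treated tensor product splines, whose edges are parallel to the axes, and translates of a known function, which behave like point masses. For positive point masses they used $3N+1$ samples on three lines, the third depending on the data.

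Predetermined sampling of point masses is now fairly well understood. The four fixed lines conjectured in [11] are not enough [3]. Sauer [16] and Diederichs, Kolountzakis and Papageorgiou [4] showed that a hyperbolic cross with $\mathcal O(N\log^{d-1}N)$ points is enough. The question whether $\mathcal O(N)$ fixed coefficients suffice is raised in [4].

Much less is known when the edges are free. Wischerhoff and Plonka [18] recover polygons from samples on adaptively chosen lines. The closest earlier work is that of Kolountzakis and Spyridakis [9]. They give an explicit set of $\mathcal O(k^2N\log N)$ Fourier coefficients that determines every polygon with $N$ vertices and $k$ edge slopes. For general polygons this is $\mathcal O(N^3\log N)$, and they point out the distance from the number of parameters in [9, Remark 3.2]. For curved edges there are annihilation methods when the edge set is described by a single trigonometric polynomial [10] or, with moments as data, by a single algebraic polynomial [7]. Their cost is governed by the number of coefficients of that polynomial, which in general grows quadratically with the number of its factors.

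If arbitrary real frequencies are allowed, then $\mathcal O(N)$ generic samples suffice for analytic models, by the arguments of Sontag [17] and of Amir et al. [1]. Each generic sample lowers the dimension of the set of functions not yet detected. This argument fails on a prescribed grid. The Fourier coefficients of $N$ equispaced copies of a small triangle vanish outside a sublattice of index $N$, and two non-zero functions of the model may have no non-zero coefficient in common.

In this paper we show that this obstruction is essentially no worse for free edges than for point masses. We consider real functions with compact support in the half-open cube $[-\pi,\pi)^d$, with fixed dimension and degrees. For sums of $N$ polynomials on unknown simplices, any sampling set for $CN$ point masses yields a sampling set at most five times as large, and a converse also holds (Theorem 4.1). This gives $\mathcal O(N\log N)$ coefficients for all polygons and for all splines on unknown planar triangulations. At the price of one more logarithm we treat planar domains bounded by rational arcs, and ellipsoids in any dimension (Theorem 5.3). Since order $N$ samples are necessary, these bounds are optimal up to logarithmic factors.

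We keep the idea of lowering a dimension one sample at a time from [17, 1]. The new point is a balance between two effects. A family of functions may be invisible at most sampling steps, but such a family must have correspondingly small dimension.

Theorems 4.1 and 5.3 are existence results and give no bound on the size of the frequencies. If the simplices lie in a fixed smaller cube, a simpler argument gives random sets of $\mathcal O(N\log N)$ frequencies of size $\mathcal O(N^2)$ (Theorem 4.6). As in [9], we do not address algorithms or stability.

Section 2 contains what we need about point masses, and Section 3 describes the successive choice of frequencies. Simplices are treated in Section 4 and curved edges in Section 5.

## 2 Point masses

Let $Q:=[-\pi,\pi)^d$ and $\mathbb T^d:=\mathbb R^d/2\pi\mathbb Z^d$. Distinct points of $Q$ are distinct in $\mathbb T^d$. We write $\widehat f(\xi)=\int f(x)\,\mathrm e^{-\mathrm i\xi\cdot x}\,\mathrm dx$ and identify functions that agree almost everywhere. A set $\Omega\subset\mathbb Z^d$ *determines* a class of functions if $f\mapsto\widehat f|_\Omega$ is injective on the class. Throughout, $N\ge2$.

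Following [4], we call a finite set $H\subset\mathbb Z^d$ *$n$-interpolating* if no non-zero complex measure on $\mathbb T^d$ with at most $n$ atoms has vanishing Fourier coefficients on $H$. Let $\kappa_d(n)\ge n$ be the least size of such a set. The hyperbolic cross

$$\Gamma_n:=\{\omega\in\mathbb N_0^d:(\omega_1+1)\cdots(\omega_d+1)\le n\}$$

is $n$-interpolating, see [16] and [4, Theorem 9]. Hence

$$\kappa_d(n)\le|\Gamma_n|\le n(1+\log n)^{d-1}. \tag{2.1}$$

We need the following consequence for masses with values in a vector space.

**Lemma 2.1** *Let $H$ be $n$-interpolating, let $A\subset H$, and let $w_1,\dots,w_K\in Q$ be distinct. Let $V_1,\dots,V_K$ be subspaces of a complex vector space with $\sum_k\dim V_k\le n$. Then the space*

$$W:=\Big\{(R_k)\in V_1\times\dots\times V_K:\ \sum_k\mathrm e^{-\mathrm i\omega\cdot w_k}R_k=0\ \text{ for all }\omega\in H\setminus A\Big\}$$

*has complex dimension at most $|A|$.*

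*Proof:* Fix an ordered basis of $V_1+\dots+V_K$. Let $I_k$ be the set of positions that occur as the first non-zero coordinate of a vector in $V_k$, so that $|I_k|=\dim V_k$. Let $W_l$ consist of the tuples in $W$ for which the first $l-1$ coordinates of every $R_k$ vanish. Taking $l$-th coordinates embeds $W_l/W_{l+1}$ into

$$E_l:=\Big\{(c_k)_{k:\,l\in I_k}:\ \sum_kc_k\,\mathrm e^{-\mathrm i\omega\cdot w_k}=0\ \text{ for all }\omega\in H\setminus A\Big\}.$$

Thus $\dim W\le\sum_l\dim E_l$.

Choose $t_l\in\mathbb R^d$ such that the points $w_k+t_l$ with $l\in I_k$ are distinct in $\mathbb T^d$. There are at most $n$ of them. Therefore the map

$$\bigoplus_lE_l\to\mathbb C^H,\qquad(c^l_k)\mapsto\Big(\sum_l\mathrm e^{-\mathrm i\omega\cdot t_l}\sum_kc_k^l\,\mathrm e^{-\mathrm i\omega\cdot w_k}\Big)_{\omega\in H}$$

is injective. Every vector in its image is supported in $A$, so $\sum_l\dim E_l\le|A|$. ■

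## 3 Successive choice of frequencies

The word *definable* refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. It contains the semialgebraic sets and the restrictions to a compact box of functions analytic near that box. By a *cell* we mean a non-empty, connected, definable, embedded real analytic submanifold of $\mathbb R^D$. We use two known facts.

* Every definable set is a finite union of cells [5].
* If $g(a,t)$ is globally subanalytic and integrable in $t$ for every $a$, then $a\mapsto\int g(a,t)\,\mathrm dt$ is definable [2].

Let $X$ be a definable subset of an open set $O\subset\mathbb R^D$. We call a family $(F_a)_{a\in X}$ *admissible* if $(a,\xi)\mapsto F_a(\xi)\in\mathbb C$ is real analytic on $O\times\mathbb R^d$, and if for every $\omega\in\mathbb Z^d$ the function $F(\omega):a\mapsto F_a(\omega)$ is definable on $X$.

Different parameters may describe the same function, so we measure a cell $Y\subset X$ by its *rank*

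$$\rho(Y):=\max_{a\in Y}\ \dim_{\mathbb R}\big\{(\partial_\tau F_a(\omega))_{\omega\in\mathbb Z^d}:\tau\in T_aY\big\},$$

where $\partial_\tau$ is the derivative with respect to $a$ in direction $\tau$. Clearly $0\le\rho(Y')\le\rho(Y)\le D$ for $Y'\subset Y$.

**Lemma 3.1** *Let $Y'\subset Y$ be cells in $X$. If $F(\omega)$ vanishes identically on $Y'$ but not on $Y$, then $\rho(Y')<\rho(Y)$.*

*Proof:* Suppose that both ranks equal $r$, and let the rank of $Y'$ be attained at $a$. Among the real and imaginary parts of the functions $F(\omega')$, $\omega'\in\mathbb Z^d$, choose $\varphi=(\varphi_1,\dots,\varphi_r)$ with independent differentials on $T_aY'$. Near $a$, these functions are part of a coordinate system of $Y$. The rank is at most $r$ everywhere on $Y$, so $F(\omega)$ does not depend on the other coordinates. Thus $F(\omega)=g\circ\varphi$ near $a$ for some function $g$.

The restriction of $\varphi$ to $Y'$ is a submersion at $a$, so $g$ vanishes near $\varphi(a)$. Hence $F(\omega)$ vanishes near $a$ in $Y$, and by analyticity on all of $Y$. This is a contradiction. ■

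A *test* is a collection $\mathcal T$ of cells in $X$ with the following property: for any finitely many cells in $\mathcal T$ there is one $\omega\in\mathbb Z^d$ such that $F(\omega)$ vanishes identically on none of them.

**Lemma 3.2** *Let $\mathcal Y_0$ be a finite set of cells in $X$, and let $\mathcal T_1,\dots,\mathcal T_L$ be tests. Then there are $\omega^1,\dots,\omega^L\in\mathbb Z^d$ with the following property. If $a\in Y_0\in\mathcal Y_0$ and $F_a(\omega^l)=0$ for all $l$, then there are cells*

$$Y_0\supset Y_1\supset\dots\supset Y_L\ni a$$

*such that $\rho(Y_l)<\rho(Y_{l-1})$ whenever $Y_{l-1}\in\mathcal T_l$.*

*Proof:* Suppose that the finite set $\mathcal Y_{l-1}$ has been constructed. Choose $\omega^l$ such that $F(\omega^l)$ vanishes identically on no cell of $\mathcal Y_{l-1}\cap\mathcal T_l$. For every $Y\in\mathcal Y_{l-1}$, write $\{b\in Y:F_b(\omega^l)=0\}$ as a finite union of cells, and let $\mathcal Y_l$ consist of all these cells.

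Given $a$ and $Y_{l-1}\ni a$, let $Y_l$ be one of the cells obtained from $Y_{l-1}$ that contains $a$. The assertion follows from Lemma 3.1. ■

## 4 Piecewise polynomials on simplices

### 4.1 Sampling at the critical rate

Let $\mathcal S_{d,m}(N)$ be the class of functions

$$f=\sum_{j=1}^Np_j\,\mathbf 1_{T_j},$$

where the $T_j\subset Q$ are closed $d$-simplices and the $p_j$ are real polynomials of degree at most $m$. The simplices may overlap, and $p_j=0$ is allowed. Each term has

$$s:=d(d+1)+\binom{m+d}{d}$$

real parameters.

**Theorem 4.1** *Let $\sigma_{d,m}(N)$ be the least size of a set $\Omega\subset\mathbb Z^d$ that determines $\mathcal S_{d,m}(N)$. Then*

$$\tfrac12\,\kappa_d(2N)\ \le\ \sigma_{d,m}(N)\ \le\ 5\,\kappa_d\big(2(d+1)sN\big).$$

*In particular, $\sigma_{d,m}(N)=\mathcal O(N\log^{d-1}N)$ for fixed $d$ and $m$.*

We prepare the proof by two lemmas. A difference of two functions in $\mathcal S_{d,m}(N)$ has $2N$ terms. Let $a\in\mathbb R^{2Ns}$ list their vertices and coefficients, and let $F_a$ be the Fourier transform of their sum. Let $O$ be the set of parameters for which all simplices are non-degenerate and positively oriented, and let $X\subset O$ be the subset for which all vertices lie in $Q$. Transforming to the standard simplex shows that $F_a(\xi)$ is linear in the coefficients and entire in $\xi$ and the vertices. The vertices are bounded on $X$, so the family is admissible.

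For a simplex $T$ with vertices $u_0,\dots,u_d$ we have the classical formula, see [14],

$$\widehat{\mathbf 1_T}(\xi)=d!\operatorname{vol}(T)\sum_{k=0}^d\frac{\mathrm e^{-\mathrm i\xi\cdot u_k}}{\prod_{l\ne k}\mathrm i\xi\cdot(u_l-u_k)}, \tag{4.1}$$

wherever the denominators are non-zero. Since $\widehat{p\mathbf 1_T}=p(\mathrm i\nabla)\widehat{\mathbf 1_T}$, we obtain

$$F_a(\xi)=\sum_{j=1}^J\mathrm e^{-\mathrm i\xi\cdot v_j}\,r_j(a;\xi),\qquad r_j=\frac{q_j}{q},\qquad J:=2N(d+1). \tag{4.2}$$

Here $v_1,\dots,v_J$ are the vertices, listed with repetitions. The denominator $q(a;\xi)$ is the product of $(\xi\cdot e)^{m+1}$ over the edge vectors $e$ of all simplices, so $q(a;\cdot)\neq0$ for $a\in O$. The $q_j$ are polynomials in $(a,\xi)$ of total degree $\mathcal O(N)$. Each $r_j$ depends on only $s$ coordinates of $a$.

We now separate the two occurrences of $\xi$ in (4.2). For $\omega\in\mathbb Z^d$ define the rational function

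$$G_a(\omega):=\sum_{j=1}^J\mathrm e^{-\mathrm i\omega\cdot v_j}\,r_j(a;\cdot)\in\mathbb C(\xi).$$

**Lemma 4.2** *Let $\omega\in\mathbb Z^d$. The cells in $X$ that contain a point $a$ with $G_a(\omega)\ne0$ form a test $\mathcal T_\omega$.*

*Proof:* Let $\mathcal E$ be the ring of functions on $\mathbb Z^d$ given by finite sums $\sum_{v\in\mathbb T^d}g_v(\xi)\mathrm e^{-\mathrm i\xi\cdot v}$ with polynomials $g_v$. Such a representation is unique. Since $v\mapsto\mathrm e^{-\mathrm i\omega\cdot v}$ is a character of $\mathbb T^d$, the map

$$\mathcal E\to\mathbb C[\xi],\qquad\sum_vg_v(\xi)\,\mathrm e^{-\mathrm i\xi\cdot v}\mapsto\sum_v\mathrm e^{-\mathrm i\omega\cdot v}g_v(\xi)$$

is a ring homomorphism. It sends $q(a;\cdot)F_a$ to $q(a;\cdot)G_a(\omega)$.

Let $G_{a_k}(\omega)\ne0$ for $k=1,\dots,K$. Since $\mathbb C[\xi]$ has no zero divisors, the product $\prod_kq(a_k;\cdot)F_{a_k}$ has a non-zero image. It is therefore non-zero at some $\omega'\in\mathbb Z^d$, and then $F_{a_k}(\omega')\ne0$ for all $k$. ■

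Put $n:=sJ\ge2J$ and fix an $n$-interpolating set $H$ of size $\kappa_d(n)$. For $A\subset H$ let

$$X_A:=\{a\in X:G_a(\omega)=0\text{ for all }\omega\in H\setminus A\}.$$

This set is definable, because it is given by the vanishing of the coefficients of the polynomials $\sum_j\mathrm e^{-\mathrm i\omega\cdot v_j}q_j(a;\cdot)$.

**Lemma 4.3** *Every cell $Y\subset X_A$ satisfies $\rho(Y)\le4|A|$.*

*Proof:* The rank is attained on a non-empty open subset of $Y$. We shrink this subset finitely many times.

First, we may assume that each equation $v_j=v_l$ holds everywhere or nowhere. Collecting equal vertices gives

$$F_a(\xi)=\sum_{k=1}^K\mathrm e^{-\mathrm i\xi\cdot w_k(a)}R_k(a;\xi),\qquad G_a(\omega)=\sum_{k=1}^K\mathrm e^{-\mathrm i\omega\cdot w_k(a)}R_k(a;\cdot),$$

where the $w_k(a)\in Q$ are distinct and $R_k$ is the sum of the $r_j$ with $v_j=w_k$. Next, we may assume that each $R_k(a;\cdot)$ is zero for all $a$ or for no $a$, and we omit the terms of the first kind. Shrinking again, we find $\xi_0\in\mathbb R^d$ such that $q(a;\xi_0)\neq0$ and all $c_k(a):=R_k(a;\xi_0)$ are non-zero. Set

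$$\mu_a:=\sum_kc_k(a)\,\delta_{w_k(a)}.$$

Finally, we may assume that the map $a\mapsto\widehat{\mu_a}|_A\in\mathbb C^A$ has constant rank. Let $Z$ be a connected component of one of its fibres, and let $b\in Z$. Then $Z$ is a submanifold of codimension at most $2|A|$ in $Y$.

On $H\setminus A$ we have $\widehat{\mu_a}=0$, because $Y\subset X_A$. For $a\in Z$, the Fourier coefficients of $\mu_a-\mu_b$ therefore vanish on all of $H$. This measure has at most $2J\le n$ atoms, so it is zero. By continuity, every $w_k$ is constant on $Z$.

Let $\tau\in T_bZ$. Differentiating the equations $G_a(\omega)=0$ along $Z$ yields

$$\sum_k\mathrm e^{-\mathrm i\omega\cdot w_k}\,\partial_\tau R_k(b;\cdot)=0,\qquad\omega\in H\setminus A.$$

The function $\partial_\tau R_k(b;\cdot)$ lies in the complex span $V_k\subset\mathbb C(\xi)$ of the parameter derivatives at $b$ of those $r_j$ that make up $R_k$. We have $\sum_k\dim V_k\le sJ=n$. By Lemma 2.1, the tuples $(\partial_\tau R_k(b;\cdot))_k$ lie in a space of real dimension at most $2|A|$.

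Such a tuple determines $\partial_\tau F_b=\sum_k\mathrm e^{-\mathrm i\xi\cdot w_k}\partial_\tau R_k(b;\xi)$ where $q(b;\xi)\neq0$, and hence everywhere by continuity. So $\tau\mapsto\partial_\tau F_b$ has rank at most $2|A|$ on $T_bZ$, and at most $4|A|$ on $T_bY$. ■

*Proof of Theorem 4.1:* Write every $X_A$, $A\subset H$, as a finite union of cells, and let $\mathcal Y_0$ consist of all these cells. Apply Lemma 3.2 to a list in which each test $\mathcal T_\omega$, $\omega\in H$, occurs five times. We obtain a set $\Omega$ of at most $5|H|$ frequencies.

Suppose that $a\in X$, that $F_a\ne0$ and that $F_a$ vanishes on $\Omega$. Let

$$A:=\{\omega\in H:G_a(\omega)\ne0\}.$$

Collect equal vertices in (4.2). The resulting rational coefficients are not all zero, so Lemma 2.1, applied to their spans, shows that $A\ne\emptyset$. Choose $Y_0\in\mathcal Y_0$ with $a\in Y_0\subset X_A$. Every cell of the chain in Lemma 3.2 contains $a$, and hence belongs to $\mathcal T_\omega$ for all $\omega\in A$. The rank therefore drops at least $5|A|$ times. This contradicts Lemma 4.3 and proves the upper bound.

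For the lower bound, let $\Omega$ be a finite set that determines $\mathcal S_{d,m}(N)$. We claim that $\Omega\cup(-\Omega)$ is $2N$-interpolating. Otherwise some non-zero measure $\mu$ with at most $2N$ atoms in $Q$ has vanishing coefficients on this symmetric set. Passing to its real or imaginary part, we may take $\mu$ real. Let $T\subset[0,\varepsilon]^d$ be a simplex. For small $\varepsilon$, the function $\mu*\mathbf 1_T$ is a non-zero difference of two members of $\mathcal S_{d,m}(N)$ whose coefficients vanish on $\Omega$. This proves the claim. The last assertion follows from (2.1). ■

A simple polygon with $N$ vertices can be divided into $N-2$ triangles. For $d=2$ and $m=0$ we have $s=7$, and we obtain the following answer to the question in [9, Remark 3.2].

**Corollary 4.4** *There is a set of at most $210N(1+\log(42N))$ points of $\mathbb Z^2$ that determines all real linear combinations of indicator functions of closed simple polygons in $[-\pi,\pi)^2$ with at most $N$ vertices in total.*

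**Remarks 4.5**

1. The cube $Q$ cannot be replaced by its closure. Let $\nu\in\{1,\dots,K\}^2$ have coprime entries. The subsets of $[-\pi,\pi]^2$ on which $\sin(\nu\cdot x)$ is positive and negative each consist of $\mathcal O(K)$ triangles. Their Fourier coefficients differ only at the odd multiples of $\nu$. Each such $\nu$ thus needs its own sample, and on the closed square at least order $N^2$ samples are necessary.

2. No bounded number of lines through the origin can replace $\Omega$. Given $k$ lines, take $2k+1$ points $u_j$ on one ray from the origin and $2k+1$ points $w_l$ on a non-parallel ray, all in $Q$. Choose them so that no edge of a triangle $\operatorname{conv}(0,u_j,w_l)$ is orthogonal to one of the lines. The $(2k+1)^2$ indicator functions are linearly independent. By (4.1), vanishing of the Fourier transform of a linear combination on one line imposes at most $4k+3$ real linear conditions. Since $k(4k+3)<(2k+1)^2$, even complete data on these lines do not determine $\mathcal S_{2,0}(N)$ if $2N\ge(2k+1)^2$.

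### 4.2 Oversampling

If the support stays away from the boundary of $Q$, a positive proportion of the Fourier coefficients is non-zero. A counting argument in the manner of Heintz and Schnorr [8] then gives frequencies of moderate size.

**Theorem 4.6** *Let $0<\lambda<1$. There is a constant $C=C(d,m,\lambda)$ and, for every $N$, an integer $L\le CN^2$ with the following property. Draw $M\ge CN\log N$ points independently and uniformly from $\{1,\dots,L\}^d$. With probability at least $1-\mathrm e^{-N}$, they determine the class of all functions in $\mathcal S_{d,m}(N)$ whose simplices lie in $[-\lambda\pi,\lambda\pi]^d$.*

*Proof:* With the notation of (4.2), let

$$P_a(\xi):=q(a;\xi)F_a(\xi)=\sum_{j=1}^Jq_j(a;\xi)\,\mathrm e^{-\mathrm i\xi\cdot v_j}.$$

Let $\delta=\mathcal O(N)$ bound the degrees of the $q_j$. Put $n_0:=J(\delta+1)$ and $L:=\lceil2n_0/(1-\lambda)\rceil$.

We use a classical estimate [12, Part III, Problem 206.2]. A non-zero function $\sum_kg_k(t)\mathrm e^{-\mathrm itu_k}$ with real $|u_k|\le\lambda\pi$ and polynomials satisfying $\sum_k(1+\deg g_k)\le n_0$ has at most $\lambda L+n_0$ zeros in $[1,L]$. It is thus non-zero on a proportion at least $(1-\lambda)/2$ of $\{1,\dots,L\}$.

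It follows by induction on $d$ that every non-zero $P_a$ with vertices in $[-\lambda\pi,\lambda\pi]^d$ is non-zero on a proportion at least $\varepsilon:=((1-\lambda)/2)^d$ of $\{1,\dots,L\}^d$. Indeed, expand $P_a$ in the linearly independent functions $\xi_d^k\mathrm e^{-\mathrm i\xi_du}$. One coefficient is a non-zero function of the same form in $d-1$ variables. Wherever this coefficient does not vanish, the univariate estimate applies in $\xi_d$.

For $\omega\in\{1,\dots,L\}^d$, the value $P_a(\omega)$ is a polynomial of degree at most $\delta+dL$ in $D'=\mathcal O(N)$ variables, namely the coordinates of $a$ and the numbers $\mathrm e^{-\mathrm iv_{j,k}}$. By [15, Theorem 1.1], $K$ polynomials of degree at most $\Delta$ in $D'$ variables have at most $\binom{K\Delta+D'}{D'}\le(K\Delta+1)^{D'}$ zero patterns. Hence the functions $P_a$ have at most $\exp(\mathcal O(N\log N))$ different zero sets in $\{1,\dots,L\}^d$.

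The zero set of a non-zero $P_a$ contains all $M$ points with probability at most $\mathrm e^{-\varepsilon M}$. Since $P_a(\omega)\ne0$ implies $F_a(\omega)\ne0$, a union bound completes the proof. ■

## 5 Curved edges

### 5.1 Functions with finitely many phases

For curved edges there is no finite formula like (4.2). We replace it by an asymptotic expansion.

Let $U\subset\mathbb R^d\setminus\{0\}$ be a non-empty open convex cone. A *phase* on $U$ is a real-valued analytic function $h$, positively homogeneous of degree one, with $\nabla h(U)\subset Q$. A *symbol* on $U$ is a formal series

$$S=\sum_{\nu\ge\nu_0}g_\nu(\xi)\,|\xi|^{-\nu/p},$$

where $p\in\mathbb N$, $\nu_0\in\mathbb Z$, and the $g_\nu$ are complex-valued, analytic and homogeneous of degree zero.

Let $F=\widehat u$, where $u$ is a real distribution with compact support. We call $F$ *tame with $k$ phases* if the following two conditions hold.

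(a) Every non-empty open cone contains a cone $U$ as above on which $F\sim\sum_j\mathrm e^{-\mathrm ih_j}S_j$ as $|\xi|\to\infty$, with at most $k$ phases $h_j$ and symbols $S_j$. The expansion holds to all orders, locally uniformly in the direction of $\xi$.

(b) For every $\theta\ne0$, the image of $u$ under $x\mapsto\theta\cdot x$ agrees outside a finite set with a semialgebraic function.

Let $\mathcal V_n$ be the collection of real vector spaces spanned by finitely many tame functions whose numbers of phases add up to at most $n$. For $V\in\mathcal V_n$ put

$$\Lambda(V):=\{\eta\in\mathbb Z^d:\text{ no non-zero }F\in V\text{ vanishes on }\eta+\Gamma_n\}.$$

The proof of the next lemma combines the Casoratian argument for difference fields, see [13], with the lower set argument behind the hyperbolic cross in [16].

**Lemma 5.1** *Any finitely many of the sets $\Lambda(V)$, $V\in\mathcal V_n$, have a common point.*

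*Proof:* Choose a cone $U$ and a denominator $p$ that serve in (a) for the generators of all the given spaces. Let $V$ be one of these spaces.

*Step 1: the expansion determines the function.* For each distinct phase, choose a basis over $\mathbb C$ of the span of the symbols that accompany it in the generators of $V$. We obtain pairs $(h_j,S_j)$, $j=1,\dots,n'\le n$, such that symbols with equal phases are linearly independent. Every real combination $F=\widehat u$ of the generators satisfies

$$F\sim\sum_{j=1}^{n'}\beta_j\,\mathrm e^{-\mathrm ih_j}S_j, \tag{5.1}$$

where $\beta\in\mathbb C^{n'}$ depends linearly on the coefficients of the combination.

Suppose that $\beta=0$, and let $\theta\in U$. Then $F(t\theta)$ decays faster than every power as $t\to+\infty$. As $u$ is real, the same holds for $t\to-\infty$. The image of $u$ in (b) is therefore smooth, semialgebraic and compactly supported. It must vanish, since by Puiseux expansion a non-zero semialgebraic function cannot be flat at an end point of its support. Hence $F=0$ on $U$, and so $F=0$.

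Consequently, every $F\in V$ can be represented by coefficients from a fixed complement of the kernel of the map to $\beta$. With this choice, the constants in the remainders of (5.1) are $\mathcal O(|\beta|)$.

*Step 2: formal translation.* Let $\mathcal M$ be the field of fractions of the ring of complex-valued analytic functions on $U$ that are homogeneous of degree zero. Let $\mathcal K:=\mathcal M((|\xi|^{-1/p}))$ be the field of formal Laurent series. Partial derivatives act termwise on $\mathcal K$ and lower the degree of homogeneity by one. Hence $\sigma^\omega:=\exp(\omega\cdot\nabla)$ defines an action of $\mathbb Z^d$ by field automorphisms that preserve leading terms.

Let $e_{j,\omega}\in\mathcal K$ be the expansion of $\mathrm e^{-\mathrm i(h_j(\xi+\omega)-h_j(\xi))}$ given by Taylor's formula. Its leading term is $\mathrm e^{-\mathrm i\omega\cdot\nabla h_j}$. Define $M(\omega)\in\mathcal K^{n'}$ by $M_j(\omega):=e_{j,\omega}\,\sigma^\omega S_j$. For every standard unit vector $\epsilon$ we have

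$$M_j(\omega+\epsilon)=e_{j,\epsilon}\,\sigma^\epsilon M_j(\omega). \tag{5.2}$$

We claim that the vectors $M(\omega)$, $\omega\in\mathbb N_0^d$, span $\mathcal K^{n'}$. Otherwise there is a non-zero $y\in\mathcal K^{n'}$ with $\sum_jy_jM_j(\omega)=0$ for all these $\omega$. Choose $y$ with minimal support and, after renumbering, with $y_1=1$. By (5.2), the vector $(\sigma^{-\epsilon}(y_je_{j,\epsilon}))_j$ satisfies the same equations and has the same support. By minimality it is a multiple of $y$, which means that

$$y_j\,e_{j,\epsilon}=e_{1,\epsilon}\,\sigma^\epsilon y_j. \tag{5.3}$$

Let $y_j\ne0$. Comparing leading terms for all $\epsilon$ shows that $\nabla h_j-\nabla h_1$ takes values in $2\pi\mathbb Z^d$. Both gradients lie in $Q$, so they are equal, and $h_j=h_1$ by homogeneity. Now (5.3) reads $(\sigma^\epsilon-1)y_j=0$. Writing $\partial=\epsilon\cdot\nabla$, we have $\sigma^\epsilon-1=(1+\partial/2+\cdots)\partial$, and the first factor is injective. Thus $\nabla y_j=0$, so $y_j\in\mathbb C$. The equation for $\omega=0$ then contradicts the independence of the symbols with phase $h_1$. This proves the claim.

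*Step 3: the hyperbolic cross suffices.* Order $\mathbb N_0^d$ by total degree and then lexicographically. Let $B$ be the set of those $\omega$ for which $M(\omega)$ is not in the span of its predecessors. By Step 2, $|B|=n'$. If $\omega\notin B$, then (5.2) shows that $\omega+\epsilon\notin B$. So with each $\omega$, the set $B$ contains the whole box between $0$ and $\omega$. This box has $\prod_k(\omega_k+1)$ points, and hence $B\subset\Gamma_n$.

The determinant of $(M(\omega))_{\omega\in B}$ is a non-zero symbol. Its leading coefficient is analytic and is non-zero on a dense open subcone of $U$. We can therefore choose $\theta\in U\cap\mathbb Z^d$ at which these leading coefficients are non-zero for all the given spaces.

*Step 4: return to the functions.* Truncate the entries of $(M(\omega))_{\omega\in B}$ after the terms of degree $-K$, and evaluate them at $\xi=\ell\theta$, $\ell\in\mathbb N$. Call the resulting matrix $M^\ell$. For large $K$, truncation does not affect the leading term of the determinant. By Cramer's rule, $\|(M^\ell)^{-1}\|=\mathcal O(\ell^c)$ as $\ell\to\infty$, with $c$ independent of $K$. Fix such a $K>c$. By (5.1) and Taylor's formula,

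$$F(\ell\theta+\omega)=\sum_j\beta_j\,\mathrm e^{-\mathrm ih_j(\ell\theta)}M^\ell_j(\omega)+\mathcal O(|\beta|\,\ell^{-K}),\qquad\omega\in B,$$

uniformly for $F\in V$. If $F$ vanishes on $\ell\theta+B$, then $|\beta|=\mathcal O(\ell^{c-K})|\beta|$. For large $\ell$ this forces $\beta=0$, and so $F=0$. Thus $\ell\theta\in\Lambda(V)$ for all large $\ell$ and all the given spaces. ■

**Proposition 5.2** *Let $(F_a)_{a\in X}$, $X\subset\mathbb R^D$, be admissible. Suppose that for every $a\in X$ some space $V_a\in\mathcal V_n$ contains $F_a$ and its $D$ first derivatives with respect to $a$. Then there is $\Omega\subset\mathbb Z^d$ with*

$$|\Omega|\le(2+\log_{3/2}D)\,|\Gamma_n|$$

*such that no non-zero $F_a$, $a\in X$, vanishes on $\Omega$.*

*Proof:* By Lemma 5.1 there is an ultrafilter $\mathcal U$ on $\mathbb Z^d$ that contains all sets $\Lambda(V)$, $V\in\mathcal V_n$. For $\omega\in\Gamma_n$, let $\mathcal T_\omega$ consist of the cells $Y\subset X$ with

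$$\{\eta:F(\eta+\omega)\text{ does not vanish identically on }Y\}\in\mathcal U.$$

Finite intersections of members of $\mathcal U$ are non-empty, so $\mathcal T_\omega$ is a test. A cell containing a member of $\mathcal T_\omega$ is itself a member.

Let $\mathcal Y_0$ be a finite set of cells with union $X$. Apply Lemma 3.2 to $P:=2+\lfloor\log_{3/2}D\rfloor$ rounds, each consisting of all tests $\mathcal T_\omega$, $\omega\in\Gamma_n$. Suppose that $F_a\ne0$ vanishes at the resulting frequencies, and consider the chain of cells containing $a$.

Let $Y$ and $Y'$ be the cells at the beginning and the end of one round, and put $A:=\{\omega\in\Gamma_n:Y'\in\mathcal T_\omega\}$. Every cell of the round contains $Y'$, so each $\omega\in A$ has caused a drop. Hence

$$\rho(Y')\le\rho(Y)-|A|. \tag{5.4}$$

Let $b\in Y'$. Since $\mathcal U$ is an ultrafilter, there is $\eta\in\Lambda(V_b)$ such that $F(\eta+\omega)$ vanishes identically on $Y'$ for all $\omega\in\Gamma_n\setminus A$. Then $F_b$ and all $\partial_\tau F_b$, $\tau\in T_bY'$, lie in the subspace of $V_b$ of functions vanishing on $\eta+(\Gamma_n\setminus A)$. Restriction to $\eta+A$ is injective on this subspace, so its real dimension is at most $2|A|$.

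Taking $b=a$ gives $A\ne\emptyset$. Taking a point where the rank is attained gives $\rho(Y')\le2|A|$. Together with (5.4) we obtain

$$\rho(Y')\le\tfrac23\,\rho(Y)\qquad\text{and}\qquad\rho(Y')<\rho(Y).$$

By the first inequality, the rank is zero after $P-1$ rounds. The second inequality is then impossible in the last round. ■

### 5.2 Rational arcs and ellipsoids

A *rational arc of degree $m$* is a map $\gamma=(g_1/g_0,g_2/g_0):[0,1]\to\mathbb R^2$, where $g_0,g_1,g_2$ are real polynomials of degree at most $m$ and $g_0$ has no zero in $[0,1]$. This includes segments, conic arcs, and polynomial and rational Bézier curves.

**Theorem 5.3** *Let $m\ge1$ and $d\ge1$ be fixed.*

*(i) There is a set of $\mathcal O(N\log^2N)$ points of $\mathbb Z^2$ that determines all functions $\sum_kp_k\mathbf 1_{D_k}$, where the $p_k$ are real polynomials of degree at most $m$ and the $D_k\subset[-\pi,\pi)^2$ are closed Jordan domains whose boundary curves are composed of at most $N$ rational arcs of degree $m$ in total.*

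*(ii) There is a set of $\mathcal O(N\log^dN)$ points of $\mathbb Z^d$ that determines all functions $\sum_{k=1}^Np_k\mathbf 1_{E_k}$, where the $p_k$ are real polynomials of degree at most $m$ and the $E_k\subset[-\pi,\pi)^d$ are closed ellipsoids.*

*In both cases the domains may overlap.*

*Proof:* (i) By Green's formula,

$$(\mathrm i\xi_1)^{m+1}\,\widehat{p\mathbf 1_{D_k}}(\xi)=-\oint_{\partial D_k}\mathrm e^{-\mathrm i\xi\cdot x}\sum_{\nu=0}^m(\mathrm i\xi_1)^{m-\nu}\,\partial_1^\nu p(x)\,\mathrm dx_2.$$

Let $f$ be a difference of two functions in the class. Then $(\mathrm i\xi_1)^{m+1}\widehat f$ is a sum $F_a$ of $2N$ integrals of this form, each over one arc in $Q$ and with its own polynomial, possibly zero. Each integral depends on $s':=3(m+1)+\binom{m+2}2$ parameters.

Let $X$ be the semialgebraic set of all such parameters, without requiring the arcs to form closed curves. The function $F_a(\xi)$ is analytic on the open set where the denominators have no zeros in $[0,1]$. For fixed $\omega$ the integrands are globally subanalytic on $X\times[0,1]$, because the arcs are bounded. Thus the family is admissible.

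Each of the $2N$ integrals, and each of its parameter derivatives, has the form

$$I(\xi)=\sum_\alpha(\mathrm i\xi)^\alpha\int_0^1\mathrm e^{-\mathrm i\xi\cdot\gamma(t)}\,w_\alpha(t)\,\mathrm dt,$$

with finitely many real rational functions $w_\alpha$ without poles in $[0,1]$. We show that $I$ is tame with $2m$ phases.

If $\theta\cdot\gamma$ is constant, the image of $w_\alpha\,\mathrm dt$ under $\theta\cdot\gamma$ is a point mass. Otherwise it has the semialgebraic density

$$y\mapsto\sum_{t:\,\theta\cdot\gamma(t)=y}\frac{w_\alpha(t)}{|\theta\cdot\gamma'(t)|}.$$

Derivatives of semialgebraic functions are semialgebraic outside a finite set, so (b) holds.

Condition (a) is clear for constant $\gamma$. Otherwise the numerator of $\xi\cdot\gamma'(t)$ is a polynomial in $t$ of degree at most $2m-2$, and it is non-zero for $\xi$ outside a line. Let $t_1(\xi)<\dots<t_k(\xi)$, $k\le2m$, consist of its zeros in $[0,1]$ together with $0$ and $1$. In each sector left after removing finitely many directions, $k$ is constant, the $t_j$ are analytic, and the order $\mu_j\ge1$ to which $\xi\cdot(\gamma(t)-\gamma(t_j))$ vanishes at $t_j$ is constant.

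Put $h_j(\xi):=\xi\cdot\gamma(t_j(\xi))$. Each $t_j$ is constant or stationary, so $\nabla h_j=\gamma(t_j)\in Q$. Near $t_j$ there is a change of variable, analytic in $t$ and in the direction of $\xi$, such that

$$\xi\cdot\gamma(t)=h_j(\xi)\pm|\xi|\,z^{\mu_j}.$$

The method of stationary phase [6, Sections 2.8 and 2.9] gives a contribution $\mathrm e^{-\mathrm ih_j}S_j$, locally uniformly in the direction. Here $S_j$ is a series in powers of $|\xi|^{-1/\mu_j}$. Its coefficients are formed from derivatives of the transformed amplitudes at $z=0$, and so they are analytic in the direction. This proves (a).

Proposition 5.2 now applies with $D=2Ns'$ and $n=4mN(s'+1)$. By (2.1) we have $|\Omega|=\mathcal O(N\log^2N)$. If $\widehat f$ vanishes on $\Omega$, then so does $F_a$. Hence $F_a=0$ and $f=0$.

(ii) Write an ellipsoid as $E=\{v+Bx:|x|\le1\}$ with a matrix $B$ of positive determinant. Let $\psi_\nu(r):=r^{-\nu}J_\nu(r)$, where $J_\nu$ is the Bessel function. Then

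$$\widehat{\mathbf 1_E}(\xi)=(2\pi)^{d/2}\det B\ \mathrm e^{-\mathrm i\xi\cdot v}\,\psi_{d/2}(|B^T\xi|).$$

This function is entire in $(v,B,\xi)$, and $v$ and $B$ are bounded for $E\subset Q$. Hence the sums of $2N$ functions $\widehat{p\mathbf 1_E}$ form an admissible family.

Since $\psi_\nu'(r)=-r\psi_{\nu+1}(r)$, the function $\widehat{p\mathbf 1_E}$ and its parameter derivatives are finite sums

$$\mathrm e^{-\mathrm i\xi\cdot v}\sum_{\nu\in d/2+\mathbb N_0}g_\nu(\mathrm i\xi)\,\psi_\nu(|B^T\xi|)$$

with real polynomials $g_\nu$. Hankel's expansion of $J_\nu$ gives (a) with the two phases $\xi\cdot v\pm|B^T\xi|$, whose gradients lie on $\partial E\subset Q$. Condition (b) holds because $\psi_\nu$ is a constant multiple of the Fourier transform of the semialgebraic function $(1-t^2)^{\nu-1/2}\mathbf 1_{(-1,1)}(t)$. Proposition 5.2 applies with $D,n=\mathcal O(N)$, and (2.1) gives the asserted size. ■

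**Remarks 5.4**

1. Both classes in Theorem 5.3 contain all real combinations of order $N$ translates of a small triangle or ball, respectively. The lower bound argument of Theorem 4.1 therefore shows that order $N$ samples are necessary.

2. The additional logarithm, compared with Theorem 4.1, is the number of rounds in Proposition 5.2. For simplices, the sets $X_A$ allowed us to start from cells whose rank was already small. We do not know whether this logarithm is needed for curved edges. We also do not know whether the sets in Theorems 4.1 and 5.3 can be chosen with frequencies of polynomial size.
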